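# The Price of Model Mismatch for Structured Scatter Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference on a structured scatter matrix is usually designed under an assumed elliptical law which is not the true one. Existing analyses measure the effect of this mismatch on one estimator at a time. We determine its cost for all scale-invariant procedures at once. The cost is defined as the smallest total variation error with which $N$ complex elliptical observations with unknown density generator can be converted into $N$ Gaussian observations with the same unknown scatter matrix, up to one common factor. For every linear structure with $P\ge2$ parameters in dimension $m$, and every $N$ above an absolute multiple of $m$, we prove that it is of order exactly $\sqrt P/m$. The constants depend neither on the structure nor on the conditioning of the matrix. In this range, mismatch is therefore asymptotically free if and only if $P=o(m^2)$. The rate is attained by an explicit preprocessing, named REMIX, which discards no observation. The upper bound extends to compound Gaussian assumed models and to nonlinear structures. For linear structures with bounded condition number, we also obtain the upper bound $C\sqrt{P/(mN)}$ when $3\le N\le m$.

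*Keywords:* Structured scatter matrix, Complex Elliptically Symmetric distributions, model mismatch, Le Cam deficiency, high-dimensional statistics.

## 1. Introduction

The covariance matrices met in array processing are often Toeplitz, banded, persymmetric or of Kronecker form. Many estimators and tests exploit such structures under a Gaussian hypothesis, covariance matching (COMET) being a standard example [1]. Measured data are frequently better described by Complex Elliptically Symmetric (CES) distributions [2], whose density generator is rarely known. Gaussian methods have therefore been rebuilt and reanalyzed one by one, mostly around Tyler's estimator [3, 4, 5].

Mériaux, Ren, El Korso, Breloy and Forster [6] treated structure and mismatch together. Their estimator, SESAME, fits the structure to an unstructured M-estimate derived from a possibly wrong generator. For fixed dimension $m$ and $N\to\infty$ samples, it reaches the misspecified Cramér-Rao bound [7]. Related fixed-dimension results are given in [8, 9]. Another line of work shows that robust scatter estimators resemble a sample covariance matrix, in fixed dimension [10, 11] and in high dimension [12]. Following [13], Lau and Ramachandran [14] proved that Tyler's estimator has the Gaussian operator norm rate as soon as $N$ exceeds a multiple of $m$.

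These results concern particular estimators or particular losses. They leave open how much is lost by not knowing the generator when the task is arbitrary, and how this loss depends on the structure. Le Cam's deficiency [15] measures exactly this. If the data can be turned into a sample from the assumed model with total variation error $\delta$, then every error probability computed under that model becomes valid up to $\delta$.

In this paper, we determine the order of this error, which is denoted by $\delta_N$ and defined in (4). For the positive definite matrices of any linear space of dimension $P\ge2$, and for all $N\ge C_0m$,

$$c\,\frac{\sqrt P}{m}\ \le\ \delta_N\ \le\ C\,\frac{\sqrt P}{m},\tag{1}$$

where $c,C,C_0$ are absolute constants. The overall scale, which is not identifiable, is left out of the comparison. Thus, for $N\ge C_0m$, any linear structure with $o(m^2)$ parameters makes the mismatch asymptotically removable. With a number of parameters of order $m^2$ it cannot be removed, however large $N$ is. To our knowledge, neither side of (1) was known.

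The natural conversion redraws the lengths of the observations with the help of a pilot estimate. Its Kullback-Leibler error is of order $P/m$, which does not vanish even for Toeplitz matrices. We show that a random unitary mixing of the observations gains a further factor $m$. For the lower bound, we show that any nearly optimal estimator based on directions can be improved by using Gaussian lengths. This argument needs no normal approximation of the likelihood, so it applies even when $P\gg N$.

Several ideas are borrowed. Converting one part of a sample with a pilot computed from another part follows Nussbaum [16]. Rotations and shuffles are used to conceal modified samples in [17, 18]. Our Fisher information bound is in the spirit of the variational method of [19]. Matching bounds on a deficiency were obtained for density estimation in [20].

Section 2 gives the background, and Section 3 presents the algorithm. Upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 treats special cases, and Section 7 concludes.

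Throughout, $m\ge2$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Hermitian matrices carry the inner product $\langle A,B\rangle=\mathrm{Tr}(AB)$. For a random scalar or vector, $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$. Total variation distance and Kullback-Leibler divergence between laws are written TV and KL. We set $[Y]=Y/\|Y\|_F$. The letters $c,C$ denote positive absolute constants which may change from line to line, and $C_K$ depends only on $K$.

## 2. Background and Problem Setup

### 2.1. CES distributions

Centered CES observations with scatter matrix $R\succ0$ can be written

$$y_n=\sqrt{Q_n}\,R^{1/2}z_n,\qquad n=1,\dots,N,$$

where the $z_n$ are independent and uniform on the unit sphere of $\mathbb C^m$. The variables $Q_n>0$ are i.i.d. and independent of the $z_n$, with a law fixed by the generator $g$. The Gaussian case is $Q_n\sim\mathrm{Gamma}(m)$, with unit scale. Multiplying Gaussian observations by $\sqrt{\tau_n}$, for i.i.d. textures $\tau_n>0$, gives the compound Gaussian laws, which include the $t$- and $K$-distributions. The *directions* $u_n=y_n/|y_n|$ do not depend on the $Q_n$.

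For $z$ uniform on the sphere, $B$ Hermitian, any matrix $A$ with $m$ columns, and $r\le32$, we use the standard facts

$$\mathbb E[(z^HBz)zz^H]=\frac{B+\mathrm{Tr}(B)I}{m(m+1)},\qquad \Big\|z^HBz-\frac{\mathrm{Tr}B}{m}\Big\|_r\le \frac{C\|B\|_F}{m},\qquad \|Az\|_r\le \frac{C\|A\|_F}{\sqrt m}.\tag{2}$$

### 2.2. An unstructured M-estimator

Let $\tilde y_k\in\mathbb R^{2m}$ stack the real and imaginary parts of $y_k$, and let $S$ be the real Tyler estimator of $\tilde y_1,\dots,\tilde y_n$. Put

$$T=\sum_{k=1}^n\frac{y_ky_k^H}{\tilde y_k^TS^{-1}\tilde y_k}.$$

This matrix depends only on the directions. By equivariance, $T\propto R^{1/2}T_0R^{1/2}$, where $T_0$ is the same statistic computed from the $z_k$ and normalized to trace $m$. The law of $T_0$ is invariant under unitary conjugation.

Theorem 1.1 of [14] states the following. For $n\ge Cd/\epsilon^2$ independent uniform unit vectors of $\mathbb R^d$ and $\epsilon\le c$, Tyler's estimator with trace $d$ satisfies $\|I-S^{-1}\|\le\epsilon$ with probability at least $1-e^{-c\epsilon^2n}$. Now $v^HTv$ is proportional to the sum of the quadratic forms of $S$ at the real representations of $v$ and $iv$. Hence, for $n\ge Cm$,

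$$\mathbb P\big(\|T_0-I\|\le C\sqrt{m/n}\big)\ge1-e^{-cm}.\tag{3}$$

### 2.3. Log-concave measures

Let $\mu\propto e^{-\Psi}$ be a probability measure on a convex set, with $\nabla^2\Psi\succeq s^{-2}I$. The Poincaré, logarithmic Sobolev and transport inequalities [21] read

$$\mathrm{Var}_\mu f\le s^2\,\mathbb E_\mu|\nabla f|^2,\qquad \frac{\mathcal W_2^2(\nu,\mu)}{2s^2}\le \mathrm{KL}(\nu\|\mu)\le\frac{s^2}2\,\mathbb E_\nu\Big|\nabla\log\frac{d\nu}{d\mu}\Big|^2,$$

where $\mathcal W_2$ is the Wasserstein distance. We also use the Carbery-Wright inequality [22]: under any log-concave density, a nonzero nonnegative quadratic polynomial $f$ satisfies $\mathbb P(f\le\epsilon\,\mathbb Ef)\le C\sqrt\epsilon$.

### 2.4. Problem setup

A *structure* is a nonempty cone $\mathscr S$ of positive definite matrices, not necessarily convex. Let $Y=[y_1,\dots,y_N]$ be the data matrix, and let $G_R$ have $N$ independent $\mathcal{CN}(0,R)$ columns. The *price of mismatch* is

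$$\delta_N(\mathscr S)=\inf_\Phi\ \sup_{R\in\mathscr S}\ \sup_g\ \mathrm{TV}\big([\Phi(Y)],[G_R]\big).\tag{4}$$

The infimum runs over randomized maps $\Phi$, which may depend on $\mathscr S$ but not on $R$ or $g$. The brackets remove a single factor common to all observations, since such a factor can be moved freely between $R$ and $g$.

## 3. REMIX: REsampled lengths and unitary MIXing

### 3.1. Algorithm

A *pilot* is a positive definite estimate $\hat R$ computed from $\lfloor N/3\rfloor$ directions. Its accuracy is described by

$$W=\frac{m\,R^{1/2}\hat R^{-1}R^{1/2}}{\mathrm{Tr}(\hat R^{-1}R)},$$

which has trace $m$. We call the pilot *$(K,\eta,\beta)$-accurate* if, for each $R\in\mathscr S$, there is an event $\mathcal E$ of probability at least $1-\beta$ on which $K^{-1}I\preceq W\preceq KI$, and such that $\mathbb E[\|W-I\|_F1_{\mathcal E}]\le\eta$.

> **Algorithm 1** REMIX
>
> **Input:** $N\ge3$ observations, split into blocks $Y_1,Y_2,Y_3$ whose sizes $n_j$ differ by at most one.
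>
> 1. For $j=1,2,3$ in turn:
>    - Compute $\hat R$ from the current directions of block $j+1$ (modulo 3).
>    - Replace each column $y$ of $Y_j$ by $\sqrt{\gamma/(y^H\hat R^{-1}y)}\;y$, with a fresh $\gamma\sim\mathrm{Gamma}(m)$.
>    - Replace $Y_j$ by $Y_jV$, with a fresh Haar unitary $V$ of size $n_j$.
> 2. Draw independent $\Gamma_j\sim\mathrm{Gamma}(mn_j)$. For $j=2,3$, compute $\hat R$ from the directions of block $5-j$. Multiply $Y_j$ by the positive number for which
> $$\frac{\mathrm{Tr}(Y_j^H\hat R^{-1}Y_j)}{\mathrm{Tr}(Y_1^H\hat R^{-1}Y_1)}=\frac{\Gamma_j}{\Gamma_1}.$$
> 3. **Return** the concatenation $Y'$ of the three blocks.

The algorithm reads only the directions of its input. Our upper bounds therefore hold for arbitrary positive $Q_n$, even if they depend on each other and on the $z_n$.

### 3.2. Choice of the pilot

*Pilot A (large sample support).* Compute the estimator of Section 2.2 on each half of the pilot's data, obtaining $T_1$ and $T_2$. Write $A^\circ=T_1^{-1/2}AT_1^{-1/2}$, and normalize $T_2$ by $\mathrm{Tr}\,T_2^\circ=m$. Let

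$$\tilde R\in\arg\min_{A\in\overline{\mathscr S}}\|T_2^\circ-A^\circ\|_F.$$

Define $\hat R^\circ$ by clipping the eigenvalues of $\tilde R^\circ$ to $[1/4,4]$. If $T_1$ or $T_2$ is undefined, set $\hat R=I$. This is a two-step fit of the SESAME type, with an independent weight matrix. For a linear structure, one may minimize over the linear space itself, which gives a closed form and leaves the proofs unchanged. For nonconvex structures we make no claim about computing the minimizer.

*Pilot B (small sample support).* Suppose that $\mathscr S$ lies in a linear space $\mathscr L$ and that its elements have condition number at most $K$. Project $\frac mn\sum_{k\le n}u_ku_k^H$, with $n=\lfloor N/3\rfloor$, orthogonally onto $\mathscr L$. Then clip the eigenvalues to $[1/K,K]$.

## 4. Non-asymptotic Analysis

### 4.1. Effect of the unitary mixing

**Lemma 1.** *Let $\mathrm{Tr}\,W=m$, $K^{-1}I\preceq W\preceq KI$ and $\eta=\|W-I\|_F$. Let $X$ have $n$ independent columns distributed as $x=\sqrt{\gamma/(z^HWz)}\,z$, where $z$ is uniform on the sphere and $\gamma\sim\mathrm{Gamma}(m)$ is independent of $z$. Let $V$ be an independent Haar unitary of size $n$, and let $G$ be an $m\times n$ standard complex Gaussian matrix. Then*

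$$\mathrm{KL}(XV\,\|\,G)\le C_K\,\frac{m+n}{m^2}\,\eta^2 .$$

*Proof.* Put $\Delta=W-I$, $\varepsilon=x^H\Delta x/|x|^2$ and $q=1+\varepsilon$. Note that $\gamma=x^HWx$. Given $z$, the variable $|x|^2$ has a Gamma law with shape $m$ and rate $q$. The density of $x$ with respect to $\mathcal{CN}(0,I)$ is therefore $f(x)=q^me^{-x^H\Delta x}$, and by (2)

$$\mathrm{KL}(X\|G)=nm\,\mathbb E\big[\log q+q^{-1}-1\big]\le C_K\,n\eta^2/m.\tag{5}$$

Mixing cannot increase the divergence, so (5) settles the case $m<100$. Assume from now on that $m\ge100$.

*Step 1: the score after mixing.* With $\bar\partial=\partial/\partial\bar x$, we have

$$s(x):=\bar\partial\log f=a\,\Delta x-b\,x,\qquad a=\frac m\gamma-1,\qquad b=\frac{m\varepsilon}\gamma .$$

A subscript $k$ will indicate evaluation at the column $x_k$. The density of $\tilde X=XV$ with respect to the law of $G$ is the Haar average of $\prod_kf((\tilde XV^H)_k)$. Its logarithmic $\bar\partial$-derivative is

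$$\bar S=\mathbb E\big[(\Delta X\,\mathrm{diag}(a_k)-X\,\mathrm{diag}(b_k))V\ \big|\ \tilde X\big].$$

The Gaussian logarithmic Sobolev inequality gives $\mathrm{KL}(\tilde X\|G)\le\mathbb E\|\bar S\|_F^2$. Dropping the conditional expectation at this point would only give (5) again. We first replace the diagonal matrices by smaller ones with the same conditional expectation.

*Step 2: integration by parts.* For $\omega\in\{a,b\}$, set $\xi=\bar\partial\omega+\omega s$. Define the $n\times n$ matrix $M^\omega$ by

$$M^\omega_{kk}=\bar\omega:=\frac1n\sum_j\omega_j,\qquad M^\omega_{lk}=\frac1n\big(x_l^H\xi_k-\omega_k\,s_l^Hx_k\big)\quad(l\ne k).$$

We claim that

$$\mathbb E[V^H\mathrm{diag}(\omega_k)V\mid\tilde X]=\mathbb E[V^HM^\omega V\mid\tilde X].\tag{6}$$

Let $F$ be a smooth compactly supported function with $n\times n$ matrix values, and put $H(X)=\int VF(XV)V^H\,dV$. It suffices to show that $\mathbb E\,\mathrm{Tr}(H\,\mathrm{diag}(\omega_k))=\mathbb E\,\mathrm{Tr}(HM^\omega)$.

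For every unitary $V$ we have $H(XV)=V^HH(X)V$. Differentiate this identity at $V=I$, and extend complex-linearly from skew-Hermitian directions to the matrix unit with indices $(k,l)$, $k\ne l$. This gives

$$D_{kl}H_{kl}=H_{kk}-H_{ll},\qquad D_{kl}:=x_k^T\frac{\partial}{\partial x_l}-x_l^H\frac{\partial}{\partial\bar x_k}.$$

The field $D_{kl}$ is divergence free and annihilates $\|X\|_F^2$. Applied to the log-density of $X$, it gives $s_l^Hx_k-x_l^Hs_k$. Moreover, $D_{kl}\omega_k=-x_l^H(\bar\partial\omega)_k$. The singularities at $x_k=0$ have order at most $|x_k|^{-3}$ in real dimension $2m\ge200$, so they produce no boundary term. Integration by parts yields

$$\mathbb E[\omega_k(H_{kk}-H_{ll})]=\mathbb E\big[H_{kl}(x_l^H\xi_k-\omega_ks_l^Hx_k)\big].$$

Since $\sum_k\omega_kH_{kk}=\bar\omega\,\mathrm{Tr}H+\frac1n\sum_{k\ne l}\omega_k(H_{kk}-H_{ll})$, this proves (6).

*Step 3: conclusion.* We have $X\,\mathrm{diag}(\omega_k)V=\tilde X\,V^H\mathrm{diag}(\omega_k)V$. Thus (6) gives $\bar S=\mathbb E[(\Delta XM^a-XM^b)V\mid\tilde X]$. By Jensen's inequality and the moment calculation of Appendix A,

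$$\mathbb E\|\bar S\|_F^2\le2\,\mathbb E\|\Delta XM^a\|_F^2+2\,\mathbb E\|XM^b\|_F^2\le C_K\Big(\frac{n\eta^2}{m^2}+\frac{\eta^2}m\Big).\tag{7}$$

∎

### 4.2. From a pilot to a Gaussian sample

**Theorem 1.** *Let $N\ge3$, and run REMIX with a $(K,\eta,\beta)$-accurate pilot. Then, for every $R\in\mathscr S$ and arbitrary positive $Q_n$,*

$$\mathrm{TV}([Y'],[G_R])\le5\beta+C_K\,\eta\,\frac{\sqrt{m+N}}{m}.$$

*Proof.* For $j=0,\dots,3$, let $\mathcal P_j$ be the following law. The three blocks are independent. The first $j$ are Gaussian with covariance $R$, each recorded up to its own positive factor. The remaining blocks consist of directions. The input has law $\mathcal P_0$, and the directions of the columns have the same joint law under every $\mathcal P_j$.

Apply the $j$-th pass of line 1 to $\mathcal P_{j-1}$, and condition on the other two blocks. The pilot is then fixed, and the new block is proportional to $R^{1/2}XV$, with $X$ and $V$ as in Lemma 1. By Pinsker's inequality, the resulting law is within $\beta+C_K\eta\sqrt{m+N}/m$ of $\mathcal P_j$. Randomized maps contract total variation. After line 1, we are therefore within three times this amount of $\mathcal P_3$.

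Now apply line 2 to $\mathcal P_3$. Write the rescaled blocks as $Y_j=\sqrt{t_j}\,R^{1/2}\Omega_j$, where the $\Omega_j$ are independent and uniform on unit Frobenius spheres. Under $[G_R]$, the pair $(t_2/t_1,t_3/t_1)$ would be independent of the $\Omega_j$ and distributed as $(\Gamma_2/\Gamma_1,\Gamma_3/\Gamma_1)$. The algorithm produces instead

$$\frac{t_j}{t_1}=e_j\frac{\Gamma_j}{\Gamma_1},\qquad e_j=\frac{\mathrm{Tr}(\Omega_1^HW_j\Omega_1)}{\mathrm{Tr}(\Omega_j^HW_j\Omega_j)},\qquad j=2,3,$$

where $W_j$ is a function of $\Omega_{5-j}$. Condition on the $\Omega_j$, with both pilots on their good events. The error is at most

$$\sum_{j=2,3}\mathrm{TV}(e_j\Gamma_j,\Gamma_j)\le C_K\sqrt{mN}\sum_{j=2,3}|e_j-1|,$$

because $\mathrm{KL}(e_j\Gamma_j\|\Gamma_j)=mn_j(e_j-1-\log e_j)$. The matrix $W_j$ is independent of $\Omega_1$ and $\Omega_j$. Applying (2) to $I\otimes W_j$ in dimensions $mn_1$ and $mn_j$ gives, on the good event,

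$$\mathbb E\big[|e_j-1|\ \big|\ \Omega_{5-j}\big]\le\frac{C_K\|W_j-I\|_F}{m\sqrt N}.$$

Line 2 thus costs at most $2\beta+C_K\eta/\sqrt m$. Adding the errors of the two lines gives the result. ∎

### 4.3. Rates for a given structure

Let $\Xi$ be a standard Gaussian vector in the Euclidean space of Hermitian matrices. For invertible $A$, define

$$h_A(\Theta)=\sup\big\{\langle\Theta,B\rangle:\ B=A(R-R')A^H,\ R,R'\in\mathscr S,\ \|B\|_F\le1\big\},$$

and let $w(\mathscr S)=\sup_A\mathbb E\,h_A(\Xi)$. Since $\mathscr S$ is a cone, $w(\mathscr S)\ge\sqrt{2/\pi}$. If $\mathscr S$ lies in a linear space of dimension $P$, then $w(\mathscr S)\le\sqrt P$.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following bounds hold for all $R\in\mathscr S$ and arbitrary positive $Q_n$.*

*(a) For any structure and $N\ge C_0m$, REMIX with Pilot A satisfies*

$$\mathrm{TV}([Y'],[G_R])\le C\,w(\mathscr S)/m.$$

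*(b) Suppose that $\mathscr S$ lies in a linear space of dimension $P$ and that its elements have condition number at most $K$. For $3\le N\le C_0m$, REMIX with Pilot B satisfies*

$$\mathrm{TV}([Y'],[G_R])\le C_K\sqrt{P/(mN)}.$$

*Proof.* We start with a remark. Suppose that $\hat R$ and a multiple $tR$ of $R$ have spectra in $[1/K,K]$. Then $\|tR^{1/2}\hat R^{-1}R^{1/2}-I\|_F\le C_K\|\hat R-tR\|_F$. Taking the traceless part and normalizing gives

$$\|W-I\|_F\le C_K\|\hat R-tR\|_F,\tag{8}$$

and the spectrum of $W$ lies in $[K^{-4},K^4]$. This spectrum is unchanged when the same congruence is applied to $R$ and $\hat R$.

(a) Choose $C_0\ge1$ so large that (3) applies to both halves with a bound at most $1/3$. Work on these two events, so that $\beta\le2e^{-cm}$, and condition on the first half. Normalize $R$ by $\mathrm{Tr}R^\circ=m$. The spectrum of $R^\circ$ then lies in $[1/2,2]$. After a unitary conjugation of $T_0$, which preserves its law,

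$$T_2^\circ=t\,(R^\circ)^{1/2}T_0(R^\circ)^{1/2},\qquad t\in[3/4,3/2].$$

The matrix $tR$ is feasible in the minimization, so

$$\|\tilde R^\circ-tR^\circ\|_F^2\le2\langle T_2^\circ-tR^\circ,\tilde R^\circ-tR^\circ\rangle.$$

Clipping is the Frobenius projection onto a convex set that contains $tR^\circ$. With $A=(R^\circ)^{1/2}T_1^{-1/2}$, we deduce

$$\|\hat R^\circ-tR^\circ\|_F\le C\,h_A(T_0-I).\tag{9}$$

We compare $T_0-I$ with $\Xi$ by a majorization argument from [23]. For $x\in\mathbb R^m$, let $\bar h(x)$ be the average of $h_A$ over the unitary conjugates of $\mathrm{diag}(x)$. This function is convex, symmetric and positively homogeneous.

Let $x$ and $y\ne0$ have zero sum. The $k$ largest entries of $x$ sum to at most $\min(k,m-k)\max_i|x_i|$. The corresponding sum for $y$ is concave in $k$, vanishes at $0$ and $m$, and has maximum $\frac12\sum_i|y_i|$. It is therefore at least $\min(k,m-k)\sum_i|y_i|/(2m)$. Hence $x$ is majorized by $(2m\max_i|x_i|/\sum_i|y_i|)\,y$, and

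$$\bar h(x)\sum_i|y_i|\le2m\max_i|x_i|\ \bar h(y).$$

Take for $y$ the spectrum of the traceless part $\Xi_0$ of $\Xi$, and take expectations. Jensen's inequality gives $\mathbb E\,\bar h(y)\le w(\mathscr S)$. Also,

$$\mathbb E\sum_i|y_i|\ge(\mathbb E\|\Xi_0\|_F)^2/\mathbb E\|\Xi_0\|\ge cm^{3/2}.$$

Thus $\bar h(x)\le Cw(\mathscr S)\max_i|x_i|/\sqrt m$. Apply this to the spectrum of $T_0-I$. By unitary invariance, (3), (8) and (9), the pilot is accurate with an absolute $K$ and $\eta\le Cw(\mathscr S)/\sqrt N$. Theorem 1 gives the claim, since $e^{-cm}\le Cw(\mathscr S)/m$.

(b) Normalize $\mathrm{Tr}R=m$ and put $\varepsilon=z^HRz-1$. Then $\|\varepsilon\|_4\le C_K/\sqrt m$ and

$$m\,uu^H=mR^{1/2}zz^HR^{1/2}\Big(1-\varepsilon+\frac{\varepsilon^2}{1+\varepsilon}\Big).$$

By (2), $\|\mathbb E[m\,uu^H]-R\|\le C_K/m$. For Hermitian $B$ with $\|B\|_F=1$, set $B'=R^{1/2}BR^{1/2}$. Then

$$m\,u^HBu-\mathrm{Tr}B'=\frac{(m\,z^HB'z-\mathrm{Tr}B')-\varepsilon\,\mathrm{Tr}B'}{1+\varepsilon},$$

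and this has second moment at most $C_K$. Summing over an orthonormal basis of $\mathscr L$ gives

$$\mathbb E\|\hat R-R\|_F^2\le C_K(P/N+1/m)\le C_KP/N.$$

The claim follows from (8) and Theorem 1, with $\beta=0$. ∎

The next lemma bounds the width of the usual nonlinear structures.

**Lemma 2.** *If $\mathscr S$ is covered by the images of $M$ polynomial maps of degree at most $d$ in $P$ real variables, then $w(\mathscr S)\le C\sqrt{P\log(2d)+\log M}$.*

*Proof.* Fix $A$. The matrices $A(R-R')A^H$ lie in $M^2$ images of polynomial maps of degree at most $d$ in $2P$ variables. In one such image, take $J$ points of unit norm at mutual distances at least $\epsilon\le1$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. Hence some family of $k=2P+\lceil2\pi\epsilon^{-1}\log J\rceil$ hyperplanes gives the points $J$ distinct strict sign patterns.

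By Warren's theorem [24], $k\ge\ell$ polynomials of degree at most $d$ in $\ell$ variables have at most $(4edk/\ell)^\ell$ strict sign patterns. With $\ell=2P$, this implies $\log J\le CP\log(2d/\epsilon)$. Dudley's entropy integral [25] gives the bound. ∎

## 5. Optimality of the Rate

**Theorem 3.** *Let $\mathscr L$ be a real linear space of Hermitian matrices, of dimension $P\ge2$, which contains some $R_*\succ0$. Suppose that $\mathscr S\supset\{R\in\mathscr L:R_*/2\preceq R\preceq2R_*\}$ and $N\ge m$. Then there is a compound Gaussian generator such that every randomized map $\Phi$, even one that knows this generator, satisfies*

$$\sup_{R\in\mathscr S}\mathrm{TV}([\Phi(Y)],[G_R])\ge c\sqrt P/m.$$

*Proof.* By congruence, assume that $R_*=I$.

*Step 1: reduction to directions.* Take $y_n=\sqrt{\tau_n}\,x_n$, with $x_n\sim\mathcal{CN}(0,R)$ and $\log\tau_n$ uniform on $[0,L]$. Replace the variables $\log|y_n|^2$ by independent uniform variables on $[0,L]$, keeping the directions. This changes the law by at most $N\,\mathbb E|\log|x_1|^2|/L$, which tends to zero as $L\to\infty$, uniformly for $I/2\preceq R\preceq2I$. It is therefore enough to prove the bound for maps that see only the matrix $U$ of directions. From now on the $y_n$ are Gaussian: $y_n=\sqrt{\gamma_n}R^{1/2}z_n$.

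*Step 2: a decision problem.* Let $\mathscr L_0$ be the traceless part of $\mathscr L$. It has dimension $p=P-1$, and $\Pi$ denotes the orthogonal projection onto it. We will choose small numbers $\rho\le1/4$ and $\alpha\le1/16$, and then a large number $\lambda$. The constants $c,C$ do not depend on these three numbers.

Put $\sigma^2=1/(\lambda N)$. Draw $\theta$ from $\mathcal N(0,\sigma^2I)$ on $\mathscr L_0$, conditioned on $\mathcal K=\{\|\theta\|\le\rho\}$, and let $R=I+\theta$. Define

$$b_n=\Pi\Big(u_nu_n^H-\frac1N\sum_ku_ku_k^H\Big),\qquad \mathcal J=m\sum_n\langle b_n,\cdot\rangle\,b_n.$$

Let $\nu_n$ be $\log(z_n^HRz_n)-u_n^H\theta u_n$, centered by its mean given $\theta$, and let $\mathcal D=m\sum_n\nu_n^2$. An estimator $\hat\theta\in\mathscr L_0$, possibly randomized, incurs the loss $\phi(\chi)\in[0,1]$, where

$$\phi(t)=\frac{e^t}{1+e^t},\qquad \chi=\frac{\|v\|_F^2-t_0}{\sigma^2\sqrt p},\qquad v=\theta-\hat\theta.$$

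Finally, let $\mathcal Q=\langle v,\mathcal Jv\rangle$. Appendix B shows that, for $\rho\le c$ and $\lambda\ge\lambda_0(\rho)$, the number $t_0$ can be chosen so that the following hold.

- **(F1)** Some estimator based on $U$ has Bayes risk at most $0.02$.
- **(F2)** For every estimator based on $U$, with probability at least $0.9$, we have $\sigma^2\|\mathcal J\|\le1$, $\chi\ge-C$ and $\mathcal Q\ge cp/(\lambda m)$.
- **(F3)** $\sigma^2\,\mathbb E\,\mathrm{Tr}\mathcal J\le Cp/(\lambda m)$ and $\mathbb E\,\mathcal D\le C\rho^2p/(\lambda m)$.

*Step 3: improvement by the lengths.* Let $\hat\theta$ be based on $U$, with risk at most $0.03$. Projecting onto $\mathcal K$ cannot increase the loss, so we assume $\hat\theta\in\mathcal K$. If $\sigma^2\|\mathcal J\|\le1$, set

$$h=\alpha\sigma^2m\sum_n\big(\log|y_n|^2-u_n^H\hat\theta u_n\big)\,b_n,$$

and otherwise set $h=0$. Since $\sum_nb_n=0$, the estimator $\hat\theta+h$ depends on the data only through $[G_R]$.

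Consider the first case. Then $h=\alpha\sigma^2\mathcal Jv+h'+h''$, with

$$h'=\alpha\sigma^2m\sum_n\nu_nb_n,\qquad h''=\alpha\sigma^2m\sum_n\zeta_nb_n,\qquad \zeta_n=\log\gamma_n-\mathbb E\log\gamma_n.$$

We have

$$\|\alpha\sigma^2\mathcal Jv\|_F^2\le\alpha^2\sigma^2\mathcal Q,\qquad \|h'\|_F^2\le\alpha^2\sigma^2\mathcal D,\qquad 2|\langle v,h'\rangle|\le\alpha\sigma^2(\mathcal Q/2+2\mathcal D).$$

Consequently,

$$\|v-h\|_F^2-\|v\|_F^2\le-\alpha\sigma^2\mathcal Q-2\langle v,h''\rangle+3\alpha\sigma^2\mathcal D+3\|h''\|_F^2.\tag{10}$$

The $\zeta_n$ are i.i.d. and independent of $(\theta,U,\hat\theta)$. The bound $(\log\Gamma)''(t)\le2/t$ for $t\ge1$ gives $\mathbb E\zeta_n^2\le2/m$, and $\log\mathbb Ee^{t\zeta_n}\le2t^2/m$ for $|t|\le m/2$. Since $|\langle b_n,v\rangle|\le4\rho\le1$, we obtain, conditionally on $(\theta,U,\hat\theta)$,

$$\log\mathbb E\exp\Big(\frac{-2\langle v,h''\rangle}{\sigma^2\sqrt p}\Big)\le\frac{8\alpha^2\mathcal Q}p\le\frac{\alpha\mathcal Q}{2\sqrt p},\qquad \mathbb E\|h''\|_F^2\le2\alpha^2\sigma^4\,\mathrm{Tr}\mathcal J.$$

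The function $\phi$ is increasing and 1-Lipschitz, and $\phi(t)$ is concave in $e^t$. Use the Lipschitz property for the last two terms of (10), and Jensen's inequality for the second term. With $\kappa=\sqrt p/(\lambda m)\le1$ and (F3), the risk of $\hat\theta+h$ is at most

$$\mathbb E\,\phi\Big(\chi-\frac{\alpha\mathcal Q}{2\sqrt p}\,1_{\{\sigma^2\|\mathcal J\|\le1\}}\Big)+C(\rho^2+\alpha)\,\alpha\kappa.$$

As $\hat\theta$ has risk at most $0.03$, we have $\mathbb P(\chi>0)\le0.06$. By (F2), with probability at least $0.84$, we have $\chi\in[-C,0]$ and the subtracted term is at least $c\alpha\kappa$. The expectation above is therefore at most $\mathbb E\phi(\chi)-c\alpha\kappa$. Fix $\rho$ and $\alpha$ small enough, and then fix $\lambda$. The correction $h$ then lowers the risk by at least $c_1\sqrt p/m$, with $c_1>0$ absolute.

*Step 4: conclusion.* Let $r_*\le0.02$ be the infimum of the risks of estimators based on $U$. Suppose that $\Phi$ converts $U$ into $[G_R]$ with error at most $\delta$ for all $\theta\in\mathcal K$. Take $\hat\theta$ with risk at most $r_*+\epsilon$, where $\epsilon\le0.01$, and evaluate the improved rule on $\Phi(U)$. This is again an estimator based on $U$, so

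$$r_*\le r_*+\epsilon-c_1\sqrt p/m+\delta.$$

Letting $\epsilon\to0$ and using $p\ge P/2$ completes the proof. ∎

Theorems 2(a) and 3 together prove (1).

## 6. Special Cases

### 6.1. Case 1: compound Gaussian assumed model

Call a procedure *scale-invariant* if it depends on the data matrix $Y$ only through $[Y]$.

**Corollary 1.** *Let $N\ge C_0m$ and $R\in\mathscr S$. Fix a compound Gaussian assumed model, and multiply the columns returned by REMIX with Pilot A by the square roots of independent textures drawn from that model. Whatever the true generator, the output of any scale-invariant procedure applied to these data is within $Cw(\mathscr S)/m$, in total variation, of its law under the assumed model.*

*Proof.* Multiplying by the textures and applying the procedure is a randomized function of $[Y']$. Apply Theorem 2(a). ∎

Levels and powers of tests, coverage probabilities and risks for losses in $[0,1]$ all transfer with this error. For example, COMET applied directly to CES data has an asymptotic variance that grows with the kurtosis [6, Corollary 2]. After REMIX, its trace-normalized output has its Gaussian-data law up to $C\sqrt P/m$, even for data without moments.

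Corollary 1 also shows that any two compound Gaussian models on $\mathscr S$, observed up to a common factor, are within Le Cam distance $Cw(\mathscr S)/m$. For a linear structure with $P\ge2$, Theorem 3 shows that the diameter of this family of models is of order exactly $\sqrt P/m$.

### 6.2. Case 2: usual structures

Table 1 collects the rates for $N\ge C_0m$, with no restriction on conditioning. The first three rows follow from (1). The other upper bounds follow from Theorem 2(a) and Lemma 2. For the Kronecker lower bound, apply Theorem 3 with the smaller factor fixed to $I$.

| Structure | Order of $\delta_N$ |
|---|---|
| Toeplitz | exactly $m^{-1/2}$ |
| Banded, $R_{ij}=0$ for $\lvert i-j\rvert\ge k$, with $1\le k\le m$ | exactly $\sqrt{k/m}$ |
| Persymmetric, or unstructured | exactly $1$ |
| Kronecker product, $m=m_1m_2$ | exactly $1/\min(m_1,m_2)$ |
| Rank $r\ge1$ plus a multiple of $I$ | at most $\sqrt{r/m}$ |
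| At most $s$ nonzero entries, at unknown positions | at most $\sqrt{s\log m}/m$ |

*Table 1: Price of mismatch, up to absolute constants.*

For Toeplitz matrices with condition number at most $K$, the two parts of Theorem 2 give $\delta_N\le C_K/\sqrt{\min(m,N)}$ for all $N\ge3$. The price then vanishes as $m,N\to\infty$, however slowly $N$ grows.

## 7. Conclusion

For a linear structure with $P\ge2$ parameters and $N\ge C_0m$, the price of an unknown density generator is of order $\sqrt P/m$, and REMIX attains this order. When $P=o(m^2)$, one preprocessing step makes every scale-invariant Gaussian or compound Gaussian analysis asymptotically valid over the whole CES family.

The constants have not been optimized. The guarantee is additive, so it does not control false alarm probabilities much smaller than the bound. We do not claim that the rate of Theorem 2(b) is optimal for $N\ll m$.

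## 8. Appendices

### 8.1. Appendix A: proof of the last inequality in (7)

Here $\lesssim$ hides constants depending on $K$. Note that $\eta\lesssim\sqrt m$. For $m\ge100$, the moments of the Gamma law and (2) give

$$\|m/\gamma\|_{32}\lesssim1,\qquad\|a\|_{16}\lesssim m^{-1/2},\qquad\|\varepsilon\|_{16}+\|b\|_{16}\lesssim\eta/m,\qquad\|Ax\|_8\lesssim\|A\|_F.$$

Moreover, $\mathbb Ea=1/(m-1)$ and $\mathbb Eb=0$. For fixed $v$, these bounds imply $\|x^Hv\|_4\lesssim|v|$ and $\|s^Hv\|_4\lesssim|v|/\sqrt m$.

Let $\Sigma=\mathbb E[xx^H]$ and $\Lambda=\mathbb E[xs^H]$. Integration by parts gives $\mathbb E[x(s-x)^H]=-I$. Hence

$$\Lambda=\Sigma-I=-m\,\mathbb E[zz^H\varepsilon/q],\qquad\|\Lambda\|\lesssim\eta/m\lesssim m^{-1/2}.$$

Let $(A,\omega)$ be either $(\Delta,a)$ or $(I,b)$. In both cases,

$$\|A\|_F\big(\|\omega\|_4+\|\xi\|_2\big)\lesssim\frac\eta{\sqrt m},\qquad\|A\|_F|\mathbb E\omega|+\|A\Sigma\xi\|_2\lesssim\frac\eta m.\tag{11}$$

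Only the terms involving $\xi$ need checking. For $\omega=a$,

$$\xi=-\frac m{\gamma^2}Wx+a^2\Delta x-ab\,x.$$

Each term is a matrix of bounded norm applied to $x$, times a scalar whose $L^4$ norm is $\lesssim1/m$. Thus $\|B\xi\|_2\lesssim\|B\|_F/m$ for every fixed $B$, which gives (11). For $\omega=b$,

$$\xi=\frac{mq}{\gamma^2}(\Delta x-\varepsilon x)-\frac{m\varepsilon}{\gamma^2}Wx+ab\,\Delta x-b^2x.$$

Hence $\|\xi\|_2\lesssim\eta/m+\eta^2/m^{3/2}\lesssim\eta/m$, which gives (11) again.

The $k$-th column of $AXM^\omega$ is

$$\bar\omega\,Ax_k+\frac1n\sum_{l\ne k}Ax_l\big(x_l^H\xi_k-\omega_ks_l^Hx_k\big).$$

Since $\|\bar\omega\|_4\lesssim|\mathbb E\omega|+\|\omega\|_4/\sqrt n$, the first term has second moment $\lesssim\eta^2/m^2+\eta^2/(mn)$.

Given $x_k$, the summands of the second term are i.i.d. Their mean is $A(\Sigma\xi_k-\omega_k\Lambda x_k)$, and their second moment is $\lesssim\|A\|_F^2(|\xi_k|^2+\omega_k^2|x_k|^2/m)$. The second term therefore has second moment

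$$\lesssim\|A\Sigma\xi\|_2^2+\frac{\|A\|_F^2\|\omega\|_4^2}m+\frac{\|A\|_F^2}n\big(\|\xi\|_2^2+\|\omega\|_4^2\big)\lesssim\frac{\eta^2}{m^2}+\frac{\eta^2}{mn}.$$

Summing over $k$ gives (7). ∎

### 8.2. Appendix B: proof of (F1)–(F3)

Let $Z$ be the matrix with columns $z_n$.

*Prior and posterior.* The unconditioned prior is the law of $\sigma\Pi\Xi$. By Jensen's inequality and $N\ge m$, its mean operator norm is at most $\sigma\mathbb E\|\Xi\|\le C/\sqrt\lambda$. For $\lambda\ge\lambda_0(\rho)$, we therefore have

$$\mathbb P(\|\theta\|>\rho-\sigma)\le10^{-3},\qquad\mathbb E\|\theta\|_F^2\le2\sigma^2p.\tag{12}$$

Comparison with a Gaussian matrix gives $\mathbb E\|Z\|^2\le CN/m$. Choose $C_1$ so that $\|Z\|^2\le C_1N/m$ with probability at least $0.999$. On this event $\|U\|^2\le2C_1N/m$. We call any $U$ satisfying this last bound *regular*.

Up to a constant, the log-likelihood of $U$ is

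$$\ell_U(\theta)=-N\log\det R-m\sum_n\log(u_n^HR^{-1}u_n).$$

With $d_n=R^{-1}u_n/(u_n^HR^{-1}u_n)^{1/2}$, its derivatives are

$$\nabla\ell_U=\Pi\Big(m\sum_nd_nd_n^H-NR^{-1}\Big),$$

$$\nabla^2\ell_U(B,B)=N\,\mathrm{Tr}\big((R^{-1}B)^2\big)-2m\sum_nd_n^HBR^{-1}Bd_n+m\sum_n(d_n^HBd_n)^2.$$

The map $u_n\mapsto d_n$ is $C$-Lipschitz, and the matrix with columns $d_n$ has norm at most $C\|U\|$. For regular $U,U'$, we thus have on $\mathcal K$

$$\|\nabla^2\ell_U\|\le CN,\qquad\|\nabla\ell_U-\nabla\ell_{U'}\|_F\le C\sqrt{mN}\,\|U-U'\|_F.\tag{13}$$

For large $\lambda$ and regular $U$, the posterior density is therefore proportional to $e^{-\Psi}$ on $\mathcal K$, with

$$\frac{I}{2\sigma^2}\preceq\nabla^2\Psi\preceq\frac{2I}{\sigma^2}.$$

Also, $\langle B,\mathcal JB\rangle\le m\sum_n|Bu_n|^2\le m\|U\|^2\|B\|_F^2$, so $\sigma^2\|\mathcal J\|\le1$.

*Concentration of the best error.* Let $f(U)=(\mathrm{Tr}\,\mathrm{Cov}(\theta\mid U))^{1/2}$, which is the $\mathcal W_2$ distance from the posterior to the set of point masses. For regular $U,U'$, Section 2.3 and (13) give

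$$f(U)\le\sigma\sqrt{2p},\qquad|f(U)-f(U')|\le C\sigma^2\sqrt{mN}\,\|U-U'\|_F.$$

As a function of $(\theta,Z)$ on the set $\{\|Z\|^2\le C_1N/m\}$, the matrix $U$ satisfies

$$\|U-U'\|_F\le C\big(\|Z-Z'\|_F+\sqrt{N/m}\,\|\theta-\theta'\|_F\big).$$

On this set, $f$ is therefore $C\sigma$-Lipschitz for the metric $(m\|Z-Z'\|_F^2+\sigma^{-2}\|\theta-\theta'\|_F^2)^{1/2}$. For this metric, the product law of $(\theta,Z)$ satisfies a Poincaré inequality with an absolute constant. Extend $f$ with the same Lipschitz constant and apply Chebyshev's inequality. We obtain $r_0\in[0,\sigma\sqrt{2p}]$ such that, with probability at least $0.998$, $U$ is regular and $|f(U)-r_0|\le C\sigma$.

Given a regular $U$ and any value of $\hat\theta$, the error $\|v\|_F$ has variance at most $2\sigma^2$. Its root mean square is at least $f(U)$, with equality for the posterior mean. There is therefore an absolute $C_2$ with two properties:

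- every estimator has $\|v\|_F\ge r_0-C_2\sigma$ with probability at least $0.99$;
- the posterior mean has $\|v\|_F\le r_0+C_2\sigma$ with probability at least $0.99$.

Set $t_0=(r_0+C_2\sigma)^2+5\sigma^2\sqrt p$. The posterior mean then has risk at most $0.01+e^{-5}<0.02$, which is (F1). Every estimator has $\chi\ge-C$ with probability at least $0.99$.

*Size of $\mathcal J$ and $\mathcal D$.* Fix $\theta\in\mathcal K$ and $B\in\mathscr L_0$. With $B'=R^{1/2}BR^{1/2}$ and $\varepsilon=z^H\theta z$,

$$u^HBu-z^HBz=z^H(B'-B)z-\frac\varepsilon{1+\varepsilon}\,z^HB'z.$$

Here $\|B'-B\|_F\le C\rho\|B\|_F$. By (2), $\|\varepsilon\|_4\le C\rho/\sqrt m$ and $\|z^HB'z\|_4\le C\|B\|_F/\sqrt m$. Hence

$$\mathrm{Var}(u^HBu-z^HBz\mid\theta)\le C\rho^2\|B\|_F^2/m^2.\tag{14}$$

Together with (2), this gives $\mathbb E\,\mathrm{Tr}\mathcal J\le CNp/m$. Taking $B=\theta$ and using $|\log(1+\varepsilon)-\varepsilon|\le\rho|\varepsilon|$ gives $\mathbb E[\nu_n^2\mid\theta]\le C\rho^2\|\theta\|_F^2/m^2$. With (12), this proves (F3).

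For an orthonormal basis $(B_i)$ of $\mathscr L_0$,

$$\mathrm{Tr}\mathcal J=\frac m{2N}\sum_{n\ne k}\sum_i\big(u_n^HB_iu_n-u_k^HB_iu_k\big)^2.$$

The variable $z^HB_iz$ is a linear function of a uniform point of the simplex. It is therefore log-concave, with variance $1/(m(m+1))$, so its density is at most $2m$. By (14), a given difference in the sum has absolute value at most $t/m$ with probability at most $8t+C\rho^2/t^2$. This is at most $0.005$ for $t=1/3200$ and small $\rho$. By Markov's inequality, with probability at least $0.99$, at least half of the differences exceed $t/m$ in absolute value. In that case $\mathrm{Tr}\mathcal J\ge cNp/m$.

*Lower bound on $\mathcal Q$.* By (12), with probability at least $0.997$, $U$ is regular and the set $\mathcal K'=\{\|\theta\|\le\rho-\sigma\}$ has posterior mass at least $1/2$. Fix such a $U$ and a unit vector $B\in\mathscr L_0$. Let $\pi$ be the conditional posterior density on a line parallel to $B$. At a point $\theta\in\mathcal K'$ of that line, the upper bound on $\nabla^2\Psi$ gives

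$$\pi(\theta+tB)+\pi(\theta-tB)\ge2\pi(\theta)/e,\qquad0\le t\le\sigma.$$

Integrating over $t$ shows that $\pi\le e/(2\sigma)$ on $\mathcal K'$. For every real $t'$, the event $\{\theta\in\mathcal K',\ |\langle B,\theta\rangle-t'|\le\sigma/12\}$ thus has posterior mass less than $1/4$. It follows that $\mathrm{Cov}(\theta\mid U)\succeq\sigma^2I/576$, and therefore

$$\mathbb E[\mathcal Q\mid U,\hat\theta]\ge c\sigma^2\,\mathrm{Tr}\mathcal J.$$

By the Carbery-Wright inequality, $\mathcal Q\ge c\sigma^2\mathrm{Tr}\mathcal J$ with conditional probability at least $0.99$, for a smaller $c$. Combined with the lower bound on $\mathrm{Tr}\mathcal J$, this gives $\mathcal Q\ge cp/(\lambda m)$. The exceptional probabilities sum to less than $0.1$, which proves (F2). ∎
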